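# On Landweber–Kaczmarz methods with exact line search: counterexamples to strong convergence and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Landweber–Kaczmarz iteration with exact line search can fail to converge in norm, even for linear equations with exact data. In Hilbert space, and in each $L^s(0,1)$, $1<s<\infty$, with the normalized duality mapping, this happens for two equations under the minimal error rule and for three under the steepest descent rule. In a suitable 2-convex and uniformly smooth space, the minimal error rule fails for a single equation with data in $\ell^\infty$. This disproves Temlyakov's conjecture on the dual greedy algorithm. We also give a backtracking rule that, under the tangential cone condition, converges strongly for exact data in every reflexive, locally uniformly convex space. It is stable under noise, along subsequences, if the data space is uniformly smooth and the derivatives are continuous.

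## 1. Introduction

### 1.1. Systems of ill-posed equations

Let $X$ and $Y$ be real Banach spaces, with $X$ reflexive and strictly convex. We wish to solve

$$F_i(x)=y_i,\qquad i=1,\dots,m, \tag{1}$$

from data with $\|y_i^\delta-y_i\|\le\delta$. Fix $p,q,r\in(1,\infty)$ with $p+q=pq$, and put $i_n=(n \bmod m)+1$. The Landweber–Kaczmarz (LK) iteration of Leitão and Marques Alves [12], written for a dual variable $\xi_n\in X^*$, is

$$x_n=J_q(\xi_n),\qquad \xi_{n+1}=\xi_n-\mu_ng_n,\qquad g_n=F_{i_n}'(x_n)^*j_n. \tag{2}$$

Here $j_n\in J_r(R_n)$, $R_n=F_{i_n}(x_n)-y^\delta_{i_n}$, and $J_q$, $J_r$ are the duality mappings of $X^*$ and $Y$. Progress towards a solution $\bar x$ is measured by the Bregman distance

$$\Delta(\bar x,\xi)=p^{-1}\|\bar x\|^p+q^{-1}\|\xi\|^q-\langle\xi,\bar x\rangle .$$

In [12], $X$ is uniformly convex and smooth, and $\mu_n$ is computed from the modulus of smoothness of $X^*$. A steepest descent version is proposed there for future research. For linear equations with exact data there are two classical exact line searches.

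- **(ME)** *Minimal error:* $\mu_n$ minimizes $\mu\mapsto\Delta(\bar x,\xi_n-\mu g_n)$. This is computable, because $\langle g_n,\bar x\rangle=\langle j_n,y_{i_n}\rangle$.
- **(SD)** *Steepest descent:* $\mu_n$ minimizes $\mu\mapsto\|F_{i_n}(J_q(\xi_n-\mu g_n))-y_{i_n}\|$.

We ask whether these locally optimal steps give strong convergence.

### 1.2. Step sizes in Hilbert and Banach spaces

The closest earlier results are the following.

- For one equation in Hilbert spaces, both rules converge strongly [9, section 3.4]. If $F_iF_i^*=I$ for all $i$, both reduce to cyclic orthogonal projections, which converge strongly for every $m$ [5].
- For general systems in Hilbert spaces, strong convergence is known when the steps are truncated at a constant; see [2] for (SD) and [13] for (ME). Without truncation, [13] obtains weak convergence.
- In Banach spaces, (ME) was studied in [14], with strong convergence under additional hypotheses. Jin and Wang [8] proved convergence of LK for $p$-convex penalties and explicit step sizes.
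- For $m=1$ and $Y=\ell^\infty$, (ME) includes the dual greedy algorithm. Temlyakov [16, 17] conjectured that this algorithm converges whenever the modulus of smoothness is of power type. Ganichev and Kalton [4] proved convergence in $L^s$, $1<s<\infty$.
- Products of projections can diverge for two convex sets [7], and for three subspaces in a non-periodic order [10, 11].

### 1.3. Main results

Theorem 3.1 shows that the truncation cannot be omitted. In Hilbert space, with compact linear operators and the cyclic order, the error can stay above 99% of its initial value forever. Two equations suffice for (ME), which is the least possible number, and three suffice for (SD).

Theorem 4.1 shows that (ME) can fail for one equation with $Y=\ell^\infty$, in a space $X$ that is 2-convex and uniformly smooth. This gives a counterexample to Temlyakov's conjecture. We know of no earlier one.

In section 5 we replace exact line search by backtracking. Under the tangential cone condition, we prove convergence in reflexive, locally uniformly convex spaces. Neither uniform convexity nor smoothness of $X$ is needed, and the rule uses no geometric constant.

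As observed in [8], the proof of [12, theorem 4.2] contains an error. That proof derives the Cauchy property from monotonicity of the Bregman distance and from $\sum\mu_n\|R_n\|^r<\infty$. Both hold in theorem 3.1(a), so they are not sufficient. Our examples do not use the step sizes of [12] and do not contradict the theorem stated there.

### Outline

Section 2 fixes notation. Sections 3 and 4 contain the counterexamples, section 5 treats backtracking, and section 6 lists open questions.

## 2. Duality mappings and Bregman distances

We refer to [3] for the geometry of Banach spaces. The mapping $J_q$ is the Gâteaux derivative of $q^{-1}\|\cdot\|^q$, and $x=J_q(\xi)$ satisfies $\langle\xi,x\rangle=\|\xi\|^q=\|x\|^p$. This identity and convexity give

$$\Delta(z,\xi)=p^{-1}(\|z\|^p-\|x\|^p)+\langle\xi,x-z\rangle, \tag{3}$$

$$\Delta(z,\xi')-\Delta(z,\xi)\le\langle\xi'-\xi,J_q(\xi')-z\rangle. \tag{4}$$

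A space is *2-convex* if its modulus of convexity is at least $ct^2$ for some $c>0$. Equivalently, the modulus of smoothness of its dual is $O(t^2)$. It is *locally uniformly convex* if $\|x_n\|\to\|z\|$ and $\|x_n+z\|\to2\|z\|$ imply $x_n\to z$. By Troyanski's theorem, every reflexive space has an equivalent locally uniformly convex norm [3].

**Lemma 2.1.** *Let $X$ be reflexive and locally uniformly convex. If $\Delta(z,\xi_n)\to0$, then $J_q(\xi_n)\to z$. In particular, $J_q$ is continuous.*

**Proof.** Put $x_n=J_q(\xi_n)$. The equality case in Young's inequality gives $\|\xi_n\|\to\|z\|^{p-1}$ and $\langle\xi_n,z\rangle\to\|z\|^p$. Thus $\|x_n\|\to\|z\|$. If $z\ne0$, then also $\|x_n+z\|\ge\langle\xi_n,x_n+z\rangle/\|\xi_n\|\to2\|z\|$. Hence $x_n\to z$. For continuity at $\xi$, take $z=J_q(\xi)$. □

Hilbert norms are written $|\cdot|$. Inequalities between infinite symmetric matrices refer to their quadratic forms on finitely supported vectors. Every positive semidefinite matrix with countable index set is the Gram matrix of a sequence in $\ell^2$. If $S$ is symmetric and $\alpha_n>0$, the inequality $2|ab|\le a^2+b^2$ shows that

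$$\sup_n\sum_k\frac{|S_{kn}|}{\sqrt{\alpha_k\alpha_n}}\le\vartheta\quad\Longrightarrow\quad S\ge-\vartheta\operatorname{diag}(\alpha_n). \tag{5}$$

## 3. Divergence for systems in Hilbert spaces

In this section $p=q=r=2$, $\delta=0$, and $F_i=A_i$ is linear.

**Theorem 3.1** (Divergence). *Let $\varepsilon\in(0,1)$, and consider either*

*(a) $m=2$ with rule (ME), or*

*(b) $m=3$ with rule (SD).*

*There are Hilbert–Schmidt operators $A_1,\dots,A_m$ on $\ell^2$ with trivial common kernel, and a unit vector $\bar x$, with the following property. For $y_i=A_i\bar x$ and $x_0=0$, the iterates converge weakly to $\bar x$, but $|x_n-\bar x|\ge1-\varepsilon$ for all $n$.*

We first construct a divergent model orbit in which most steps are idle. A small perturbation of its Gram matrix will turn it into an exact line search orbit. The slow rotation by nested subspaces adapts the idea of Paszkiewicz used in [10, 11]. Describing an orbit by its Gram matrix is familiar from performance estimation [15].

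### 3.1. A model orbit

Let $I_i=\{n\ge0:i_n=i\}$. We shall partition each $I_i$ into a sequence of finite sets, called *levels*. For $k,n$ in the same $I_i$, write $k\sim n$ if they share a level, and $k\prec n$ if the level of $k$ comes earlier. This order need not be the order of time.

**Lemma 3.2.** *Let $m\in\{2,3\}$ and $\varepsilon\in(0,1)$. There are such partitions, vectors $v_n\in\ell^2$ and real numbers $\nu_n$ such that, with $e_n=v_n-v_{n+1}$:*

*(M1) $1=|v_0|\ge|v_n|\ge1-\varepsilon$, and $v_n\rightharpoonup0$;*

*(M2) $\langle e_k,v_n\rangle=\langle e_k,e_n\rangle=0$ if $k\prec n$;*

*(M3) $\langle e_k,v_n\rangle=\langle e_k,e_n\rangle=\nu_k\nu_n$ if $k\sim n$, including $k=n$;*

*(M4) $|k-n|\ge4$ if $k\sim n$ and $k\ne n$.*

**Proof.** *Step 1: one rotation.* Let $f_1,f_2,\dots$ be orthonormal. For each $j$, take a space $Z_j$ with orthonormal basis $\zeta_1,\dots,\zeta_N$, where $N=N_j\ge2$. These spaces are orthogonal to each other and to all $f_l$. Put $H_j=\operatorname{span}\{f_j,f_{j+1}\}\oplus Z_j$. For $\sigma>0$, let

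$$h_k=(1+\sigma^2)^{-1/2}\Big(\cos\frac{k\pi}{2N}\,f_j+\sin\frac{k\pi}{2N}\,f_{j+1}+\sigma\zeta_k\Big),\qquad 1\le k\le N.$$

Then $f_j,f_{j+1},h_1,\dots,h_N$ is a basis of $H_j$. Define two chains of subspaces,

$$\begin{aligned}U_k&=\operatorname{span}\{f_j,f_{j+1},h_k,\dots,h_{N-1}\},&&1\le k\le N,\\ V_k&=\operatorname{span}\{h_N,h_1,\dots,h_k\},&&0\le k\le N-1.\end{aligned}$$

For $1\le k\le N-1$ we have $U_k\cap V_k=\mathbb Rh_k$. Denoting orthogonal projections by $P$, it follows that $(P_{U_k}P_{V_k})^s\to P_{\mathbb Rh_k}$ as $s\to\infty$. Consider

$$\Pi_j=P_{U_N}P_{V_0}(P_{U_{N-1}}P_{V_{N-1}})^s\cdots(P_{U_1}P_{V_1})^s.$$

Since $V_0=\mathbb Rh_N$ and $P_{U_N}h_N\in\mathbb Rf_{j+1}$, we have exactly $\Pi_jf_j=\theta_jf_{j+1}$ for some $\theta_j$. As $s\to\infty$ and then $\sigma\to0$, this number tends to $\cos^N(\pi/(2N))$, which is close to 1 for large $N$. Choose $N,\sigma,s$ for each $j$ so that $\theta_j>0$ and $\prod_j\theta_j\ge1-\varepsilon$.

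*Step 2: two lists.* Let $\mathcal U_j$ be an ordered orthonormal basis of $H_j\ominus U_N=Z_j$ such that every $H_j\ominus U_k$ is spanned by an initial segment. Let $\mathcal V_j$ be a corresponding basis of $H_j\ominus V_0$ for the spaces $H_j\ominus V_k$. Form

$$\text{list 1: }\ \mathcal U_2,\mathcal V_1,\mathcal U_4,\mathcal V_3,\dots,\qquad\text{list 2: }\ \mathcal U_1,\mathcal U_3,\mathcal V_2,\mathcal U_5,\mathcal V_4,\dots$$

We have $Z_l\perp H_j$ for $l\ne j$, and $H_l\perp H_j$ for $|l-j|\ge2$. Hence each list is orthonormal, and every vector preceding the block $\mathcal U_j$ or $\mathcal V_j$ in its list is orthogonal to $H_j$.

*Step 3: the orbit.* Start at $v_0=f_1$, and apply $\Pi_j$ in stage $j=1,2,\dots$. Perform each factor by removing, one at a time and in order, the components along the corresponding initial segment. Each such *active* step has the form

$$v_{n+1}=v_n-\nu_nu,\qquad \nu_n=\langle v_n,u\rangle.$$

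In stage $j$ we have $v_n\in H_j$. By step 2, $v_n$ is therefore orthogonal to all predecessors of $u$ in its list.

Insert finitely many *idle* steps in each stage, with $v_{n+1}=v_n$ and $\nu_n=0$. Do this so that active steps are at least four apart, and vectors of list $i$ are used only at times in $I_i$. Stages are finite and the norms do not increase, so (M1) holds.

*Step 4: the levels.* For $i=1,2$, the active times in $I_i$ that use the same vector form a level. Order these levels as in list $i$. Each idle time is a level by itself. If it belongs to stage $j$, insert it just before the first active level of $I_i$ whose vector is not orthogonal to $H_j$, breaking ties by time. Only finitely many idle times are inserted at each position. If $m=3$, all times in $I_3$ are idle, and we take them as singleton levels in their natural order.

Now (M3) and (M4) are immediate, as is (M2) for idle $k$. If $k\prec n$ and $k$ is active with vector $u$, then $u\perp e_n$. Moreover, $u\perp v_n$ by step 3 if $n$ is active, and by the insertion rule if $n$ is idle. □

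### 3.2. Construction of the operators

**Lemma 3.3.** *Let $(z_n)_{n\in I}$ and $(d_n)_{n\in I}$ be bounded sequences in a Hilbert space $H$. Let $c_n,\alpha_n>0$ satisfy $\sum c_n/\alpha_n<\infty$. Suppose that $M_{kn}=c_k\langle d_k,z_n\rangle$ is symmetric and $M\ge\frac12\operatorname{diag}(c_n\alpha_n)$. Then there is a Hilbert–Schmidt operator $A:H\to\ell^2$ with*

$$A^*Az_n=c_nd_n\quad(n\in I),\qquad |Ax|^2\le2\sum_{k\in I}\frac{c_k}{\alpha_k}\langle d_k,x\rangle^2\quad(x\in H). \tag{6}$$

**Proof.** Choose $w_n\in\ell^2$ with Gram matrix $M$. They are linearly independent, so we may define $Tw_n=c_nd_n$. For $w$ in their span, the Cauchy–Schwarz inequality and the bound on $M$ give

$$\langle Tw,x\rangle^2\le|w|^2\cdot2\sum_k\frac{c_k}{\alpha_k}\langle d_k,x\rangle^2.$$

Thus $T$ extends continuously to the closed span $W$ of the $w_n$. Put $T=0$ on $W^\perp$ and $A=T^*$. The inequality in (6) follows, and summing it over an orthonormal basis shows that $A$ is Hilbert–Schmidt. Finally, $Az_n\in W$ and $\langle Az_n,w_k\rangle=M_{kn}$ for all $k$. Hence $Az_n=w_n$ and $A^*Az_n=c_nd_n$. □

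**Proof of theorem 3.1.** Apply lemma 3.2 with $\varepsilon/2$. Put $\alpha_n=100^{-n}\alpha_0$, where $\alpha_0\in(0,1]$ satisfies $(1-\varepsilon/2)/\sqrt{1+\alpha_0}\ge1-\varepsilon$. Define

$$\kappa_{kn}=2^{-k-n}\alpha_{k+1}\alpha_{n+1},\qquad\text{so that}\qquad\sum_k\frac{\kappa_{kn}}{\sqrt{\alpha_k\alpha_n}}\le2\cdot10^{-4}.$$

Choose $c_n>0$, constant on each level, such that

$$c_n\le2^{-n}\alpha_n,\qquad \sqrt{c_n/c_k}\le\kappa_{kn}\quad\text{if }k\prec n. \tag{7}$$

This can be done level by level, since each level is subject to finitely many conditions.

We next define a symmetric matrix $E$, and put $G_{kn}=\langle v_k,v_n\rangle+E_{kn}$. Entries of $E$ not specified below, up to symmetry, are zero.

*Case (a).* Let $E_{nn}=\alpha_n$, $E_{n,n+1}=\alpha_{n+1}$, and

$$E_{kn}=E_{k+1,n}+\frac{c_n}{c_k-c_n}(G_{k+1,n}-G_{k,n+1})\qquad(k\prec n). \tag{8}$$

The entries on the right have indices of opposite parity, so they are already defined. The first term is $\alpha_n$ if $n=k+2$ and zero otherwise. The second has modulus at most $4\kappa_{kn}$.

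*Case (b).* Let $E_{nn}=\alpha_n$, $E_{n,n+1}=2\alpha_{n+1}$, and

$$E_{n+1,k}=-E_{k+1,n}=\frac{c_n}{c_k+c_n}\langle e_n,v_k\rangle\qquad(k\prec n). \tag{9}$$

No entry is defined twice. Indeed, a pair of indices with different residues modulo 3 has exactly one representation $\{k+1,n\}$ with $k\equiv n$. The entries (9) have modulus at most $\kappa_{kn}^2\le\kappa_{k+1,n}=\kappa_{n+1,k}$.

For the off-diagonal part of $E$, the sums in (5) are at most $0.221$ in case (a) and $0.401$ in case (b). Hence $E\ge\frac12\operatorname{diag}(\alpha_n)$. Choose vectors $v_n'$ with Gram matrix $E$, and set

$$z_n=v_n\oplus v_n',\qquad d_n=z_n-z_{n+1},\qquad H=\overline{\operatorname{span}}\{z_n\}.$$

The $z_n$ have Gram matrix $G$. Since $|v_n'|^2=\alpha_n$, we have

$$z_n\rightharpoonup0,\qquad(1-\varepsilon)|z_0|\le|z_n|\le\sqrt2. \tag{10}$$

Fix $i$, and consider $M_{kn}=c_k\langle d_k,z_n\rangle$ on $I_i$. For $k\sim n$, (M3) and (M4) give

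$$\langle d_k,z_n\rangle=\nu_k\nu_n\quad(k\ne n),\qquad\langle d_n,z_n\rangle\ge\nu_n^2+0.98\,\alpha_n. \tag{11}$$

Let $k\prec n$. In case (a), (M2) turns (8) into

$$(c_k-c_n)\langle d_k,z_n\rangle=c_n\big(\langle d_n,z_k\rangle-\langle d_k,z_n\rangle\big).$$

In case (b), (M2) and (9) give

$$\langle d_k,z_n\rangle=\frac{c_n\langle e_n,v_k\rangle}{c_k+c_n},\qquad\langle d_n,z_k\rangle=\frac{c_k\langle e_n,v_k\rangle}{c_k+c_n},\qquad\langle d_k,d_n\rangle=0. \tag{12}$$

Thus $M$ is symmetric in both cases. For $k\prec n$, it follows that

$$\frac{|M_{kn}|}{\sqrt{c_kc_n}}=\sqrt{\frac{c_n}{c_k}}\,|\langle d_n,z_k\rangle|\le4\kappa_{kn}. \tag{13}$$

By (11), (13) and (5), $M\ge\frac12\operatorname{diag}(c_n\alpha_n)$. Lemma 3.3 yields operators $A_i$ such that

$$z_{n+1}=z_n-c_n^{-1}A_{i_n}^*A_{i_n}z_n. \tag{14}$$

Also $d_n\ne0$, by (11). We now check that the steps $c_n^{-1}$ are exact.

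*Case (a).* We have $\langle d_n,z_{n+1}\rangle=\langle e_n,v_{n+1}\rangle+E_{n,n+1}-\alpha_{n+1}=0$. Hence $z_{n+1}$ is the point of least norm on the search line. This is (ME) for the homogeneous system.

*Case (b).* The same calculation gives $\langle d_n,z_{n+1}\rangle=\alpha_{n+1}$. For distinct $k,n\in I_i$, the number

$$\langle d_k,z_{n+1}\rangle=\langle d_k,z_n\rangle-\langle d_k,d_n\rangle$$

vanishes if $k\sim n$, by (M3), and equals $M_{kn}/c_k$ otherwise, by (12). Therefore (6) and (13) imply

$$|A_iz_{n+1}|^2\le\frac{2c_n\alpha_{n+1}^2}{\alpha_n}+32c_n\sum_k\frac{\kappa_{kn}^2}{\alpha_k}\le c_n\alpha_{n+1}.$$

Put $s_n=c_n\alpha_{n+1}-|A_iz_{n+1}|^2\ge0$. Since $G\ge\frac12\operatorname{diag}(\alpha_n)$, there are $z_n^*\in H$ biorthogonal to $(z_n)$, with $|z_n^*|^2\le2/\alpha_n$. Replace $A_i$ by

$$x\mapsto\Big(A_ix,\ \big(\sqrt{s_n}\,\langle z_{n+1}^*,x\rangle\big)_{n\in I_i}\Big)\in\ell^2\oplus\ell^2.$$

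This operator is Hilbert–Schmidt, because $s_n|z_{n+1}^*|^2\le2c_n$. Its new component annihilates $z_n$ for $n\in I_i$, so (14) remains true. Now

$$|A_iz_{n+1}|^2=c_n\alpha_{n+1}=\langle A_iz_n,A_iz_{n+1}\rangle,$$

that is, $A_iz_{n+1}\perp A_id_n$. Moreover, $A_id_n\ne0$, since $\langle A_id_n,A_iz_n\rangle=c_n|d_n|^2$. Thus $z_{n+1}$ is the unique minimizer of the residual on the search line. This is (SD).

In both cases, (10) shows that each $z_k$ is a weak limit of sums $d_k+\dots+d_n$. So the $d_n$ span a dense subspace of $H$. They lie in the ranges of the $A_i^*$, and hence the common kernel is trivial. Identify $H$ and the data space with $\ell^2$, and take $\bar x=-z_0/|z_0|$. The iterates are $x_n=\bar x+z_n/|z_0|$, and (10) completes the proof. □

**Corollary 3.4.** *Let $X=L^s(0,1)$, $1<s<\infty$, with $p=q=r=2$, and let $\varepsilon\in(0,1)$. In each of the cases (a) and (b), there is a solvable system of compact linear equations with data in $\ell^2$ whose iterates from $\xi_0=0$ satisfy*

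$$\operatorname{dist}(x_n,S)\ge(1-\varepsilon)\operatorname{dist}(x_0,S)>0\qquad\text{for all }n,$$

*where $S$ is the solution set.*

**Proof.** Independent Gaussian variables span an isometric copy $H$ of $\ell^2$ in $X^*$. Let $Q:X\to H^*=H$ be the restriction map. It is a quotient map, and $QJ_2(\xi)=\xi$ for $\xi\in H$. Take $A_i$ and $\bar x\in H$ from theorem 3.1, and consider $A_iQx=A_i\bar x$. The dual iterates stay in $H$, and both line searches coincide with their Hilbert space versions. Finally, $\operatorname{dist}(x_n,S)=|\xi_n-\bar x|$. □

These lower bounds hold for every $n$, so no choice of stopping index removes the error.

## 4. Divergence for one equation in a uniformly convex space

**Theorem 4.1.** *There are a 2-convex and uniformly smooth space $X$ isomorphic to $\ell^2$, an injective $A\in\mathcal L(X,\ell^\infty)$, and an initial dual vector with the following property. For all $p,r\in(1,\infty)$, iteration (2) for $Ax=0$ with rule (ME) is uniquely defined, and $\inf_n\|x_n\|>0$.*

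We prescribe the orbit and then fit a norm to it. The next lemma is in the spirit of the convex extension theorems of [1].

**Lemma 4.2.** *Let $(a_k,b_k)$ be a bounded family of pairs in a Hilbert space $H$, invariant under $(a,b)\mapsto(-a,-b)$. Suppose that $\langle a_k,b_k\rangle=1$ and, for some $c>0$,*

$$1-\langle a_k,b_l\rangle\ge c\big(|a_k-a_l|^6+|b_k-b_l|^2\big)\qquad\text{for all }k,l. \tag{15}$$

*Then $H$ has an equivalent 2-convex, uniformly smooth norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, such that $\|b_k\|=\|a_k\|_*=1$ for all $k$.*

**Proof.** Write $\hat x=x/|x|$ and $a_k'=a_k-\kappa\hat b_k$. The numbers $|b_k|$ are bounded above and away from zero. For small $\kappa>0$ and some $c'>0$, we therefore have $\langle a_l',b_l\rangle\ge1/2$ and

$$\langle a_l'-a_k',b_l\rangle=1-\langle a_k,b_l\rangle-\frac\kappa2|b_l|\,|\hat b_k-\hat b_l|^2\ge c'|a_k'-a_l'|^6. \tag{16}$$

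Define

$$\Phi(z)=\sup_l\big\{\langle z-a_l',b_l\rangle+c'|z-a_l'|^6\big\},\qquad K=\{\Phi\le0\}.$$

After decreasing $c'$, we have $\Phi(0)<0$. The function $\Phi$ is even, convex, coercive and Lipschitz on bounded sets. The parallelogram law gives

$$\Phi\Big(\frac{z+z'}2\Big)\le\frac{\Phi(z)+\Phi(z')}2-c'\Big|\frac{z-z'}2\Big|^6.$$

Thus $K$ is the unit ball of an equivalent uniformly convex norm, and its support function $h_K$ is a uniformly smooth norm. By (16), every $a_k'$ lies in $K$. Hence $h_K(b_k)=\langle a_k',b_k\rangle=1-\kappa|b_k|$.

Put $\|x\|=\kappa|x|+h_K(x)$. This norm is uniformly smooth, and $\|b_k\|=1$. Since $a_k=a_k'+\kappa\hat b_k$, we have $\|a_k\|_*\le1$, and testing with $b_k$ gives equality. Finally, if $\|x\|=\|x'\|=1$, then

$$2-\|x+x'\|\ge\kappa\big(|x|+|x'|-|x+x'|\big)=\frac{\kappa|x||x'|\,|\hat x-\hat x'|^2}{|x|+|x'|+|x+x'|}.$$

The map $\hat x\mapsto\hat x/\|\hat x\|$ is Lipschitz on the Hilbert unit sphere, so the norm is 2-convex. □

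**Proof of theorem 4.1.** All indices in this proof start at 9. Let $H=L^2(\mathbb R;\mathbb C)\oplus\ell^2$, regarded as a real Hilbert space, and let $(\zeta_n)$ be the unit vectors of the second summand. In the first summand, define

$$u(t)(\omega)=\pi^{-1/2}e^{i\omega t}(1+\omega^2)^{-3/8},\qquad w(t)(\omega)=\pi^{-1/2}e^{i\omega t}(1+\omega^2)^{-5/8}.$$

Both curves have constant norm. The Fourier transform of $(1+\omega^2)^{-1}$, and scaling in $\omega$, give

$$\langle u(t),w(s)\rangle=e^{-|t-s|},\quad |u(t)-u(s)|\le C|t-s|^{1/4},\quad |w(t)-w(s)|\le C|t-s|^{3/4}. \tag{17}$$

*Step 1: the orbit.* Put $\theta_k=1-k^{-3/2}$ for $k\ge8$, and define $s_n$ by $e^{2s_n}=n(n-1)/\theta_{n-1}$. Then $\log(n-1)<s_n<\log n$. Set

$$a_n=u(\log n)+n^{-1/4}\zeta_n,\qquad b_n=ne^{-s_n}w(s_n).$$

By (17),

$$\langle a_k,b_n\rangle=\begin{cases}n/k,&k\ge n,\\ \theta_{n-1}k/(n-1),&k<n.\end{cases} \tag{18}$$

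Let $k\ne n$ and $h=|\log(k/n)|$. We have $1/\min(k,n)\le2h$, $|s_k-s_n|\le Ch$ and $ne^{-s_n}=1+O(1/n)$. So (17) implies

$$|a_k-a_n|^6+|b_k-b_n|^2\le C\min(1,h^{3/2}).$$

By (18), $1-\langle a_k,b_n\rangle\ge1-e^{-h/2}$ unless $k=n-1$. In that case the left side equals $(n-1)^{-3/2}\ge h^{3/2}$. Thus the pairs $(a_n,b_n)$ satisfy (15).

*Step 2: the search directions.* Put $\varphi_k=k^{1/4}(a_k-\theta_ka_{k+1})$. This sequence is bounded, by step 1. From (18),

$$\langle\varphi_k,b_n\rangle=\begin{cases}nk^{-3/4}\,\dfrac{1+k^{-1/2}}{k+1},&k\ge n,\\[2mm] 0,&k=n-1,\\[1mm] -\theta_{n-1}k^{1/4}\,\dfrac{1-(k+1)k^{-3/2}}{n-1},&k\le n-2.\end{cases}$$

The first expression is positive and strictly decreasing in $k$. At $k=n$ it lies strictly between $n^{-3/4}$ and $2n^{-3/4}$. The last expression has modulus at most $n^{1/4}(1-n^{-1/2})/(n-1)<n^{-3/4}$. Hence

$$\sup_{k\ne n}|\langle\varphi_k,b_n\rangle|<\langle\varphi_n,b_n\rangle<\frac23,\qquad\langle\varphi_n,b_{n+1}\rangle=0. \tag{19}$$

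*Step 3: the norm.* The second component of $\varphi_k$ is $\zeta_k-\nu_k\zeta_{k+1}$, with $\nu_k\in[1/2,1]$. Put $\psi_k=(\zeta_k-\zeta_{k+1})/(1+\nu_k)$. Then

$$\langle\varphi_k,\psi_k\rangle=1,\qquad|\langle\varphi_l,\psi_k\rangle|\le\tfrac23\ \ (l\ne k),\qquad|\langle a_n,\psi_k\rangle|\le\tfrac23.$$

Consider the family of all pairs $\pm(a_n,b_n)$ and $\pm(\varphi_n,\psi_n)$. For two distinct pairs not covered by step 1 or its reflection, the left side of (15) is at least $1/3$. The family is bounded, so lemma 4.2 applies.

Let $Z$ be the closed span of the $\varphi_k$ in $(H,\|\cdot\|_*)$, and let $X=Z^*$. As a quotient of $(H,\|\cdot\|)$, this space is 2-convex, uniformly smooth and isomorphic to $\ell^2$. The operator $Ax=(\langle\varphi_k,x\rangle)_k$ is bounded and injective.

*Step 4: the iteration.* Put $\rho_n=\prod_{9\le k<n}\theta_k$ and $\xi_n=\rho_na_n$. Then $\inf_n\rho_n>0$ and

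$$\xi_{n+1}=\xi_n-\rho_nn^{-1/4}\varphi_n.$$

By the Riemann–Lebesgue lemma, $\xi_n\rightharpoonup0$. Telescoping shows that every $\xi_n$ lies in $Z$.

Since $Z$ is smooth, $x_n=J_q(\xi_n)=\rho_n^{q-1}b_n|_Z$. By (19), the norm of $\ell^\infty$ coincides with the $n$th coordinate near $Ax_n$. Therefore $g_n$ is uniquely determined and is a positive multiple of $\varphi_n$.

The solution is $\bar x=0$, so (ME) minimizes $\|\xi_n-t\varphi_n\|_*$ over $t$. The identity $\langle\varphi_n,b_{n+1}\rangle=0$ says that the minimum is attained at $\xi_{n+1}$. The minimizer is unique by strict convexity. Finally, $\|x_n\|=\rho_n^{q-1}$ is bounded away from zero. □

A *dictionary* in a smooth Banach space is a symmetric set of unit vectors with dense span. The *dual greedy algorithm* selects the dictionary element on which the norming functional of the current residual is largest. It then subtracts the multiple of that element which minimizes the norm.

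**Corollary 4.3.** *There is a uniformly convex space with modulus of smoothness $O(t^2)$ in which, for some dictionary and initial vector, the residuals of the dual greedy algorithm do not tend to zero.*

**Proof.** Take $Z$, $\{\pm\varphi_k\}$ and $\xi_9$ from the preceding proof. Step 3 gives $\|\varphi_k\|_*=1$, and by (19) the residuals are the $\xi_n$. □

## 5. An LK algorithm with backtracking

We return to the nonlinear system (1).

**Assumption 5.1.**

(A0) $X$ is reflexive and locally uniformly convex, and $Y$ is any Banach space.

(A1) System (1) has a solution $\bar x$. The $F_i$ are differentiable, with $\|F_i'(x)\|\le1$, on a closed convex set $B$ containing $\{J_q(\xi):\Delta(\bar x,\xi)\le\Delta(\bar x,\xi_0)\}$.

(A2) For some $\eta\in[0,1)$, all $i$ and all $x,z\in B$,
$$\|F_i(z)-F_i(x)-F_i'(x)(z-x)\|\le\eta\|F_i(z)-F_i(x)\|.$$

By lemma 2.1, a given ball around $\bar x$ contains the set in (A1) when $\Delta(\bar x,\xi_0)$ is small enough.

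**Algorithm 5.1.** Choose $\tau>0$ with $\beta:=\eta+(1+\eta)/\tau<1$. Choose also $\gamma\in(0,1-\beta)$ and $\lambda_0>0$. Cycle $\ell=0,1,\dots$ consists of the following steps.

- *Step 1.* For $n=\ell m,\dots,\ell m+m-1$, perform (2), with $g_n$ replaced by zero if $\|R_n\|\le\tau\delta$. Take for $\mu_n$ the first of $\lambda_\ell,\lambda_\ell/2,\lambda_\ell/4,\dots$ for which $\|x_{n+1}-x_n\|\le\gamma\|R_n\|$.
- *Step 2.* Let $\varrho_\ell$ be the largest $\|R_n\|$ in the cycle, attained at $n(\ell)$. Set $\lambda_{\ell+1}=\mu_{n(\ell)}$.
- *Step 3.* If $\varrho_\ell\le\tau\delta$, stop.

The backtracking terminates because $J_q$ is continuous, and it requires no further evaluation of $F_i$. If the algorithm is continued after stopping, the iterates remain constant. We may thus regard every run as infinite.

The proofs use only the following properties of the steps, which are preserved under limits.

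(R1) In cycle $\ell$, we have $0\le\mu_n\le\lambda_\ell$ and $\|x_{n+1}-x_n\|\le\gamma\|R_n\|$.

(R2) At $n=n(\ell)$, we have $\|R_n\|=\varrho_\ell$ and $\mu_n=\lambda_{\ell+1}$. If $\lambda_{\ell+1}<\lambda_\ell$, then $\|J_q(\xi_n-2\mu_ng_n)-x_n\|\ge\gamma\varrho_\ell$.

**Lemma 5.2** (Monotonicity). *Under assumption 5.1, the iterates stay in $B$, and $\Delta(z,\xi_n)$ is non-increasing for every solution $z\in B$. If $\varrho_\ell>\tau\delta$ for all $\ell$, then*

$$\sum_\ell\lambda_\ell\varrho_\ell^r<\infty,\qquad\inf_\ell\varrho_\ell=0. \tag{20}$$

*In particular, the algorithm stops if $\delta>0$.*

**Proof.** If $\|R_n\|\le\tau\delta$, then $\xi_{n+1}=\xi_n$. Otherwise, for $x_n\in B$, (A2) gives

$$\langle g_n,x_n-z\rangle\ge\|R_n\|^{r-1}\big((1-\eta)\|R_n\|-(1+\eta)\delta\big)\ge(1-\beta)\|R_n\|^r.$$

Since $\|g_n\|\le\|R_n\|^{r-1}$, (4) and (R1) yield

$$\Delta(z,\xi_{n+1})-\Delta(z,\xi_n)\le-\mu_n\langle g_n,x_{n+1}-z\rangle\le-(1-\beta-\gamma)\mu_n\|R_n\|^r.$$

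Induction with $z=\bar x$ shows that $x_n\in B$, and that $\xi_n$, $x_n$, $R_n$ and $g_n$ are bounded.

Suppose that $\varrho_\ell>\tau\delta$ for all $\ell$. Summation gives $\sum\lambda_{\ell+1}\varrho_\ell^r<\infty$. Also $\sum(\lambda_\ell-\lambda_{\ell+1})\varrho_\ell^r\le\lambda_0\sup\varrho_\ell^r$. This proves the first part of (20).

If $\inf\varrho_\ell>0$, then $\sum\lambda_\ell<\infty$, so $\xi_n$ converges in norm. By (R2), every $\lambda_\ell$ is positive, and hence $\lambda_{\ell+1}<\lambda_\ell$ infinitely often. But $\xi_n$ and $\xi_n-2\mu_ng_n$ have the same limit, so (R2) contradicts the continuity of $J_q$. □

The next proof uses cycles of minimal residual, following the idea of [6].

**Theorem 5.3** (Convergence for exact data). *Let assumption 5.1 hold and $\delta=0$. For algorithm 5.1, and more generally for any steps satisfying (R1) and (R2), there is a solution $z\in B$ with $\Delta(z,\xi_n)\to0$ and $x_n\to z$.*

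**Proof.** If some $\varrho_\ell$ vanishes, the iteration becomes stationary at a solution. Otherwise, (20) gives cycles $\ell_j\to\infty$ with $\varrho_{\ell_j}=\min_{\ell\le\ell_j}\varrho_\ell\to0$. Put $n_j=m\ell_j$. By (R1) and (A1),

$$\|F_i(x_{n_j})-y_i\|\le C\varrho_{\ell_j}\qquad\text{for all }i.$$

Pass to a subsequence with $x_{n_j}\rightharpoonup z\in B$. By (A2), $F_i'(\bar x)(x_{n_j}-\bar x)\to0$. Hence $F_i'(\bar x)(z-\bar x)=0$, and (A2) shows that $z$ is a solution.

For $k$ in a cycle $\ell<\ell_j$, (A2) gives

$$|\langle g_k,x_{n_j}-z\rangle|\le(1+\eta)\|R_k\|^{r-1}\big(\|F_{i_k}(x_{n_j})-F_{i_k}(x_k)\|+\|R_k\|\big)\le C\varrho_\ell^r.$$

Consequently, for $L<\ell_j$,

$$|\langle\xi_{n_j}-\xi_{Lm},x_{n_j}-z\rangle|\le C\sum_{\ell\ge L}\lambda_\ell\varrho_\ell^r.$$

Letting $j\to\infty$ and then $L\to\infty$, we obtain $\langle\xi_{n_j},x_{n_j}-z\rangle\to0$. By (3) and weak lower semicontinuity of the norm, $\Delta(z,\xi_{n_j})\to0$. Lemmas 5.2 and 2.1 finish the proof. □

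**Theorem 5.4** (Semi-convergence). *Let assumption 5.1 hold, let $Y$ be uniformly smooth, and let each $F_i'$ be continuous on $B$. For any sequence of data with noise levels $0<\delta_k\to0$, the outputs of algorithm 5.1 have a subsequence converging in norm to a solution in $B$. If (1) has only one solution in $B$, the whole sequence converges.*

**Proof.** Mark the $k$th run by a superscript. After a diagonal extraction, each $\mu_n^k$ and $\lambda_\ell^k$ converges, and each $n^k(\ell)$ is eventually constant.

The maps $J_q$, $J_r$, $F_i$ and $F_i'$ are continuous. By induction, $\xi_n^k\to\xi_n$, where $(\xi_n)$ satisfies (2) with exact data and the limiting step sizes. Indeed, if the limiting residual is nonzero, the step is eventually not skipped. If it is zero, then $g_n^k\to0$ in either case.

The limit satisfies (R1) and (R2). By theorem 5.3, $\Delta(z,\xi_n)\to0$ for some solution $z\in B$. Let $\hat\xi^k$ be the final dual iterate of run $k$. By lemma 5.2, for every $N$,

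$$\limsup_k\Delta(z,\hat\xi^k)\le\lim_k\Delta(z,\xi_N^k)=\Delta(z,\xi_N).$$

Let $N\to\infty$ and apply lemma 2.1. □

## 6. Conclusions and future work

Exact line search does not guarantee strong convergence of the LK iteration, even for linear systems in Hilbert space. With backtracking and the tangential cone condition, reflexivity and local uniform convexity suffice.

The counterexamples are finely tuned and say nothing about typical behaviour. We have not decided whether (SD) can diverge for two equations in Hilbert space. Nor have we decided whether theorem 3.1 persists when the exact steps are multiplied by a fixed factor in $(0,1)$.
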